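# Superlinear convergence from function values for variational inclusions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inclusions $0\in f(x)+g(x)+F(x)$ in Banach spaces, where $f$ is smooth and $g$ is available only through its values. We assume that $g$ is differentiable at the solution, with derivative in a given set $\mathcal K$ of operators. When $\mathcal K$ is norm separable and the linearized inclusion has an isolated, pseudo-Lipschitz solution, we construct a locally q-superlinear method that uses one value of $g$ per iteration. For analytic subsets of the unit ball of $L(X,X)$, separability is also necessary for a deterministic method of this kind to be q-superlinear on a family of well-conditioned $C^1$ equations. For compact derivatives on a separable space $X$, the criterion is that $X$ be an Asplund space. Finally, for smooth rank-one $g$ and Lipschitz $F^{-1}$, with $F$ accessible only through linearized subproblems, the optimal deterministic worst-case error after $k$ subproblems is $k^{-k/\sigma+o(k)}$, where $\sigma$ is the Szlenk power type of the infinite-dimensional space $X$.

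*Keywords:* variational inclusions, superlinear convergence, quasi-Newton methods, Asplund spaces, Szlenk index.

*Mathematics Subject Classifications:* 49J53, 65J15, 65K10, 46B20.

## 1 Introduction

Let $X$ and $Y$ be Banach spaces. We want to compute a solution $x^*$ of

$$0\in f(x)+g(x)+F(x),\tag{1}$$

where $f:X\to Y$ is smooth and $F:X\to2^Y$ has closed graph. The perturbation $g:X\to Y$ is differentiable at $x^*$, but only its values are available.

For $g=0$, Dontchev [5] proved quadratic convergence of Newton's method under a pseudo-Lipschitz condition. Cătinaş [2], for equations, and Geoffroy and Piétrus [8], for inclusions, treated $g$ by divided differences. Jean-Alexis and Piétrus [13] obtained order $1+p$ for the iteration

$$0\in f(x_k)+g(x_k)+\big(\nabla f(x_k)+[2x_{k+1}-x_k,x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1})\tag{2}$$

under a $p$-Hölder condition on the divided differences. For $p>0$, that condition makes $g$ continuously differentiable near $x^*$. Moreover, the subproblem (2) contains $g$ at an unknown point. It therefore remains to decide whether finitely many values of $g$ per step can give superlinear convergence when $g$ is differentiable only at the solution.

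The closest results concern Broyden's method. In Hilbert spaces it is q-superlinear under Lipschitz-type smoothness if the initial error in the derivative is small and compact; see Sachs [20], Griewank [10] and, for inclusions, [1]. Hwang and Kelley [11] treat Banach spaces by means of an auxiliary inner product, and pointwise updates exploit multiplication operators [14]. Stoer [22] showed that particular updates may be only linearly convergent in Hilbert space. To our knowledge, no necessary and sufficient condition is known for the existence of *some* superlinear method.

We describe the prior knowledge of $\nabla g(x^*)$ by a set $\mathcal K$ of operators, and prove three results.

* If $\mathcal K$ is norm separable, then under hypotheses (H1)–(H3) below the operators $B_k$ in
$$0\in f(x_k)+g(x_k)+\big(\nabla f(x_k)+B_k\big)(x_{k+1}-x_k)+F(x_{k+1})\tag{3}$$
can be selected so that convergence is locally q-superlinear. The method evaluates $g$ only at the iterates. It needs no compactness, no inner product, no initial approximation of $\nabla g(x^*)$, and no continuity of $g$ away from $x^*$ (Theorem 1).
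* For analytic subsets of the unit ball of $L(X,X)$, separability is necessary in two deterministic models of computation (Theorem 2). For compact derivatives on a separable space, it amounts to the Asplund property (Corollary 1).
* For smooth rank-one perturbations, and methods that access $F$ through linearized subproblems, the Szlenk index of $X$ determines the optimal worst-case rate (Theorem 3). In Hilbert space this rate is $k^{-k/2+o(k)}$, however many values of $g$ are used per subproblem. The exponent $1/2$ is the one known for Broyden's method on equations [17].

Several ideas come from elsewhere. The selection of $B_k$ combines identification by enumeration [9], which Delahaye [3] used in a related form to accelerate sequences, with Lepskii's comparison of estimates [16]. The lower bounds use resisting oracles [19]; see [4] for related negative results on acceleration and [12] for a recent application to fixed points. The upper bound in Theorem 3 adapts Littlestone's mistake-counting argument [18]. A related role of Banach space geometry is known in online learning [21].

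Section 2 contains the definitions and two lemmas. Section 3 gives the method, the converse and the optimal rate.

## 2 Preliminary results

All spaces are real. We write $\mathbb B_r(x)$ for a closed ball and $L(X,Y)$ for the space of bounded linear operators. The *strong topology* on $L(X,Y)$ is that of pointwise convergence. The operator $x\mapsto\ell(x)y$ is denoted by $\ell\otimes y$. We set
$$e(C,A)=\sup_{x\in C}\operatorname{dist}(x,A),\qquad |h|_j=\sup_x\sum_{i=0}^j\|\nabla^ih(x)\|.$$
A sequence with errors $e_k$ converges *q-superlinearly* if $e_{k+1}=o(e_k)$, and *r-superlinearly* if $e_k^{1/k}\to0$. Both notions include finite termination.

**Definition 1.** *A mapping $\Gamma:Y\to2^X$ is $M$-pseudo-Lipschitz around a point $(0,x^*)$ of its graph if, for some $a,b>0$,*
$$e\big(\Gamma(y)\cap\mathbb B_a(x^*),\Gamma(y')\big)\le M\|y-y'\|\qquad\text{for all }y,y'\in\mathbb B_b(0).\tag{4}$$

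**Definition 2.** *A set $\mathcal K\subset L(X,Y)$ is analytic if it is the image of a complete separable metric space under a strongly continuous map.*

**Definition 3.** *Let $\varepsilon>0$ and let $C_\varepsilon^0$ be the closed unit ball of $X^*$. Obtain $C_\varepsilon^{n+1}$ from $C_\varepsilon^n$ by removing all relatively weak\* open subsets of norm diameter at most $\varepsilon$. The Szlenk index $\operatorname{Sz}(X,\varepsilon)$ is the least integer $n$ with $C_\varepsilon^n=\emptyset$. We set it equal to $\infty$ if there is no such integer.*

For infinite-dimensional $X$, the *Szlenk power type*
$$\sigma_X=\lim_{\varepsilon\to0}\frac{\log\operatorname{Sz}(X,\varepsilon)}{\log(1/\varepsilon)}\in[1,\infty]$$
exists. It is finite exactly when $\operatorname{Sz}(X,\varepsilon)$ is finite for every $\varepsilon$. For $1<r<\infty$ and $r'=r/(r-1)$, it equals $r'$ for $\ell_r$ and $\max\{2,r'\}$ for $L^r(0,1)$. It equals $1$ for $c_0$. A separable space is Asplund exactly when its dual is separable. For these facts, see [7, 15].

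We use the following fixed point theorem of Dontchev and Hager [6].

**Lemma 1.** *Let $\phi:X\to2^X$ have closed values, and let $r>0$ and $0<\lambda<1$. Suppose that $\operatorname{dist}(\xi,\phi(\xi))<r(1-\lambda)$ and*
$$e\big(\phi(x)\cap\mathbb B_r(\xi),\phi(x')\big)\le\lambda\|x-x'\|\qquad\text{for all }x,x'\in\mathbb B_r(\xi).$$
*Then $x\in\phi(x)$ for some $x\in\mathbb B_r(\xi)$.*

The lower bounds need smooth interpolation in spaces that may have no smooth norm. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $v\ne w$ in $X$, choose $\ell\in X^*$ with $\|\ell\|=1$ and $\ell(w-v)=\|w-v\|$, and put
$$\beta_{v,w}(x)=\chi\!\left(\frac{\ell(x-v)}{\|w-v\|}\right).\tag{5}$$
This function equals $1$ on $\mathbb B_{\|w-v\|/2}(v)$ and vanishes at $w$. Its derivative of order $j\le2$ is bounded by an absolute constant times $\|w-v\|^{-j}$.

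**Lemma 2.** *For every finite $Z\subset X$ and $r>0$ there is a constant $C(Z,r)$ with the following property. If $\operatorname{dist}(a,Z)\ge2r$ and vectors $d_z\in X$, $z\in Z$, are given, there is a smooth map $h:X\to\operatorname{span}\{d_z\}$ such that*
$$h(z)=d_z\ \ (z\in Z),\qquad h=0\text{ on }\mathbb B_r(a),\qquad |h|_2\le C(Z,r)\max_z\|d_z\|.$$

PROOF. Take
$$h=\sum_{z\in Z}d_z\,(1-\beta_{a,z})\prod_{z'\in Z\setminus\{z\}}\beta_{z,z'}.\qquad\blacksquare$$

## 3 Convergence analysis

### 3.1 A superlinear method

In this subsection we make the following assumptions.

**(H1)** The function $f$ is Fréchet differentiable near a solution $x^*$ of (1), and $\nabla f$ is continuous at $x^*$.

**(H2)** The function $g$ is Fréchet differentiable at $x^*$, and $K=\nabla g(x^*)$ belongs to a given norm separable set $\mathcal K\subset L(X,Y)$.

**(H3)** The mapping $F$ has closed graph. For the linearization
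$$Q(x)=f(x^*)+g(x^*)+(\nabla f(x^*)+K)(x-x^*)+F(x),$$
the inverse $Q^{-1}$ is $M$-pseudo-Lipschitz around $(0,x^*)$ with $M>0$, and $x^*$ is isolated in $Q^{-1}(0)$.

**Remark 1.** Decrease $a$ in (4) so that $a\le Mb$ and $Q^{-1}(0)\cap\mathbb B_{2a}(x^*)=\{x^*\}$. Then
$$\|z-x^*\|\le M\|y\|\qquad\text{whenever }z\in\mathbb B_a(x^*),\ y\in Q(z).\tag{6}$$
For $\|y\|\le b$ this follows from (4), and otherwise from $a\le Mb$.

Set
$$w(x)=(f+g)(x)-(f+g)(x^*)-(\nabla f(x^*)+K)(x-x^*),$$
$$\omega(r)=\sup_{0<\|x-x^*\|\le r}\left(\frac{\|w(x)\|}{\|x-x^*\|}+\|\nabla f(x)-\nabla f(x^*)\|\right),\qquad\omega(0)=0.$$
By (H1) and (H2), $\omega(r)\to0$ as $r\to0$.

**Theorem 1.** *There is a method of the form (3), depending only on $\mathcal K$ and on starting data $(x_0,\rho)$, with the following property. Suppose that (H1)–(H3) hold, that $\rho>0$, and that*
$$\|x_0-x^*\|\le\rho,\qquad3\rho\le a,\qquad M\omega(3\rho)\le1/320.\tag{7}$$
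*Then, after finitely many restarts, the iterates converge q-superlinearly to $x^*$. Each iteration evaluates $f$, $\nabla f$ and $g$ once, at the current iterate, and solves finitely many linearized inclusions. The convergence is also r-superlinear with respect to the total number of linearized inclusions.*

Before the proof we describe the method. Put $D=\mathbb B_{2\rho}(x_0)$. For $x\in D$ and $A\in L(X,Y)$, consider the subproblem
$$0\in f(x)+g(x)+(\nabla f(x)+A)(z-x)+F(z),\qquad z\in D.\tag{8}$$
Choose a sequence $(A_i)_{i\ge1}$ such that every element of $\mathcal K$ is the norm limit of a subsequence. To each *level* $m\ge0$ attach a counter $i_m$, initially $1$, and the tolerance
$$\varepsilon_m=2^{-m^2}/40.$$
A *trial point* $z_k^m$ is any solution of (8) with $x=x_k$ and $A=A_{i_m}$. Put $d_k=\|z_k^0-x_k\|$. All trial points are stored, whether accepted or not.

Level $m$ is *refuted* at iteration $k$ if some $z_j^m$ with $j<k$, computed with the present value of $i_m$, satisfies
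$$\|z_j^m-x_k\|>\varepsilon_md_j+2d_k.\tag{9}$$

Iteration $k$ consists of three steps.

1. Compute $z_k^0$, and stop if $d_k=0$. Restart if $z_k^0$ does not exist, if $k\ge1$ and $d_k>d_{k-1}/4$, or if level $0$ is refuted. A restart increases $i_0$ by one, discards the stored points, and begins a new run from $x_0$ with $k=0$.
2. Increase $i_m$ by one for every refuted level $m\ge1$.
3. Put $N_0=0$. For $k\ge1$, let $N_k$ be the least $m$ with $d_k>10\varepsilon_md_{k-1}$. Accept $z_k^0$. For $m=1,\dots,N_k$ in turn:
   * if $z_k^m$ does not exist, increase $i_m$ by one and leave the loop;
   * if $\|z_k^m-z_k^{m-1}\|>2\varepsilon_{m-1}d_k$, leave the loop;
   * otherwise, accept $z_k^m$.

   Let $x_{k+1}$ be the last accepted point.

Since $\varepsilon_{m+1}\le\varepsilon_m/2$, every accepted point satisfies
$$\|x_{k+1}-z_k^m\|\le4\varepsilon_md_k.\tag{10}$$

**Lemma 3.** *Assume (7). Let $x\in D$ and $\mu=M\big(\omega(\|x-x^*\|)+\|A-K\|\big)$.*

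*(a) Every solution $z$ of (8) satisfies $\|x-x^*\|\le2(1+\mu)\|z-x\|$.*

*(b) If $\mu\le1/6$, then (8) has a solution, and every solution satisfies $\|z-x^*\|\le2\mu\|x-x^*\|$.*

PROOF. Note that $\mathbb B_\rho(x^*)\subset D\subset\mathbb B_{3\rho}(x^*)\subset\mathbb B_a(x^*)$. The inclusion in (8) is equivalent to $T(z)\in Q(z)$, where
$$T(z)=-w(x)+\big(\nabla f(x^*)-\nabla f(x)+K-A\big)(z-x).$$
By (6) and (7), a solution satisfies $\|z-x^*\|\le\frac12\|x-x^*\|+\mu\|z-x\|$. The triangle inequality gives (a).

For (b), observe that
$$M\|T(z)\|\le\mu\big(\|x-x^*\|+\|z-x^*\|\big),\qquad M\|T(z)-T(z')\|\le\mu\|z-z'\|.\tag{11}$$
Thus $T$ maps $\mathbb B_a(x^*)$ into $\mathbb B_b(0)$. By (4), Lemma 1 applies to $Q^{-1}\circ T$ with $\xi=x^*$, $r=a$ and $\lambda=1/2$. Hence there is a fixed point in $\mathbb B_a(x^*)$. By (6) and (11), every fixed point $z$ in this ball satisfies $\|z-x^*\|\le2\mu\|x-x^*\|\le\rho$, and so lies in $D$. ∎

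PROOF OF THEOREM 1. If the method stops, then $x_k=x^*$ by Lemma 3(a). Suppose that it does not stop. Write $e_k=\|x_k-x^*\|$, and call $z_k^m$ *accurate* if $\|z_k^m-x^*\|\le\varepsilon_md_k$.

*There are finitely many restarts.* Consider a run with $M\|A_{i_0}-K\|\le\varepsilon_0/8$. By (7) and Lemma 3(b), $z_k^0$ exists and $\|z_k^0-x^*\|\le\varepsilon_0e_k/2$. Hence
$$e_k\le2d_k,\qquad d_k\le2e_k,\tag{12}$$
and $z_k^0$ is accurate. It follows that (9) never holds for $m=0$. Also, (10) gives
$$d_{k+1}\le2e_{k+1}\le10\varepsilon_0d_k=d_k/4.$$
Such a run never restarts. Since $i_0$ increases by one at each restart, there is a last run, and it is infinite. From now on we consider this run. Its operator $A_{i_0}$ need not be close to $K$.

*The last run converges and satisfies (12).* We have $d_{k+1}\le d_k/4$, so $x_k\to x^*$ by Lemma 3(a). Therefore
$$e_k\le\sum_{j\ge k}\|x_{j+1}-x_j\|\le(1+4\varepsilon_0)\tfrac43d_k\le2d_k.$$
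Consequently, an accurate point never satisfies (9). An inaccurate point satisfies (9) for all large $k$, because $x_k\to x^*$ and $d_k\to0$. Level $0$ is never refuted, so all the points $z_k^0$ are accurate. This gives $d_k\le e_k+\varepsilon_0d_k$, and (12) follows.

*Every counter is eventually constant.* Fix $m\ge1$, and choose $k_0$ such that $M\omega(e_k)\le\varepsilon_m/8$ for $k\ge k_0$. If $i_m$ changed infinitely often, then after iteration $k_0$ it would reach a value with $M\|A_{i_m}-K\|\le\varepsilon_m/8$. By Lemma 3(b) and (12), all trial points requested with that value would exist and be accurate. The counter would never change again, a contradiction.

Once $i_m$ has its final value, every requested $z_k^m$ exists and is accurate. Otherwise $i_m$ would change again.

*The convergence is q-superlinear.* Suppose that $N_k\ge m$ for all large $k$; this holds for $m=0$. For large $k$, the requested points of levels $0,\dots,m$ exist and are accurate, so they are all accepted. By (10) and (12),
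$$d_{k+1}\le2e_{k+1}\le10\varepsilon_md_k.$$
Hence $N_{k+1}\ge m+1$ for all large $k$. By induction, $N_k\to\infty$ and $d_{k+1}/d_k\to0$. By (12), $e_{k+1}/e_k\to0$.

*The number of subproblems.* Iteration $k\ge1$ uses at most $N_k+1$ subproblems. By the definition of $N_k$,
$$\log(d_{k-1}/d_k)\ge(N_k-1)^2\log2,$$
so $N_k+1=o(\log(d_{k-1}/d_k))$. Summing, the total number $n_k$ of subproblems through iteration $k$ is $o(\log(1/e_k))$. Thus $e_k^{1/n_k}\to0$, which proves the last assertion. ∎

### 3.2 Separability is necessary

From now on $Y=X$ and $f=0$. Let $\mathcal K$ be a subset of the unit ball of $L(X,X)$. A *test problem* is an inclusion (1) with
$$F(x)=\{8x+\Phi(x)\},\qquad g=K+h,\tag{13}$$
where $K\in\mathcal K$, the map $\Phi$ is $1$-Lipschitz, and $h$ is $C^1$ with $\|\nabla h\|\le1/100$ on $X$. It has a unique solution $x^*$ by the contraction principle. We require that $\|x^*\|\le1$ and $\nabla h(x^*)=0$, so that $\nabla g(x^*)=K$.

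We consider two deterministic models. Neither restricts memory or auxiliary computation.

* A *one-value method* is applied to test problems with $\Phi=0$. It starts from a fixed $x_0$ and chooses $x_{k+1}$ as an arbitrary function of $g(x_0),\dots,g(x_k)$.
* A *linearization scheme* works in rounds. In round $n$ it evaluates $g$ at finitely many adaptively chosen points, and selects $c_n\in X$ and $B_n\in L(X,X)$. It then receives the entire solution set of
$$0\in c_n+B_nx+F(x)\tag{14}$$
and names an approximation $\hat x_n$. It has no other access to $g$ or $F$.

The second model includes quasi-Newton iterations of the form (3), with any divided differences computed from finitely many values of $g$.

**Theorem 2.** *Let $\mathcal K$ be an analytic subset of the unit ball of $L(X,X)$. The following are equivalent.*

*(i) $\mathcal K$ is norm separable.*

*(ii) Some one-value method converges q-superlinearly on every test problem with $\Phi=0$.*

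*(iii) Some linearization scheme converges r-superlinearly on every test problem.*

*If (i) fails, there is $\theta>0$ such that every linearization scheme has a test problem with $g\in C^2$ and $|h|_2\le1/100$ on which $\|\hat x_n-x^*\|\ge\theta^{n+1}$ for all $n$.*

We first construct the adversary for linearization schemes. A *state* is a tuple $(K,h,\Phi,a,r)$ in which $\|K\|\le1$, $h$ is smooth, $\Phi$ is $1$-Lipschitz, and
$$h=0,\qquad\Phi=-8a-Ka\qquad\text{on }\mathbb B_r(a).$$
The point $a$ solves the corresponding problem (13).

**Lemma 4.** *Let $X$ be infinite-dimensional. Let a state $(K,h,\Phi,a,r)$, a finite set $Z\subset X$, a vector $c\in X$, an operator $B\in L(X,X)$, and numbers $\delta>0$ and $0<\varepsilon\le1$ be given. Put $r'=\varepsilon r/1500$.*

*There is a strong neighborhood $W$ of $K$ with the following property. Every $K'\in W$ with $\|K'\|\le1$ and $\|K'-B\|\ge\varepsilon$ belongs to a state $(K',h',\Phi',a',r')$ such that:*

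*(a) $\mathbb B_{r'}(a')\subset\mathbb B_r(a)$ and $\operatorname{dist}(a',Z)\ge2r'$;*

*(b) $\Phi'=\Phi$ outside $\mathbb B_r(a)$, and $|\Phi'-\Phi|_0\le r$;*

*(c) $K'+h'=K+h$ on $Z$, $|h'-h|_2\le\delta$, and $h'-h$ takes its values in the range of $K'-K$;*

*(d) if $\Psi$ is $1$-Lipschitz and equals $\Phi'$ outside $\mathbb B_{r'}(a')$, then $c+Bx+8x+\Psi(x)\ne0$ on that ball.*

PROOF. Put $\tau=r/30$. Define $W$ by
$$\|(K'-K)a\|<\tau,\qquad C(Z,r')\|(K'-K)z\|<\delta\quad(z\in Z).$$
Let $N=\|B-K'\|$, and choose a unit vector $u$ with $\|(B-K')u\|\ge N/2$. One of the two points $\tilde a=a\pm\tau u$ satisfies $\|c+(B-K')\tilde a\|\ge\tau N/2$.

By Riesz's lemma, $\mathbb B_{\tau/4}(\tilde a)$ contains infinitely many points at mutual distances at least $\tau/4$. One of them, $a'$, has $\operatorname{dist}(a',Z)\ge\tau/8$. Then
$$\|a'-a\|\le5\tau/4,\qquad\|c+(B-K')a'\|\ge\tau N/4.\tag{15}$$
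In particular $\mathbb B_{r'}(a')\subset\mathbb B_{r/2}(a)$, and (a) holds. To obtain (c), add to $h$ the map of Lemma 2 with center $a'$, radius $r'$ and $d_z=(K-K')z$.

The vector $\Delta=(8I+K')(a-a')+(K-K')a$ has norm at most $13\tau\le r/2$. Put
$$\Phi'(x)=\Phi(x)+\min\big\{1,\max\{0,\,2-2\|x-a\|/r\}\big\}\,\Delta.$$
This map is $1$-Lipschitz on $\mathbb B_r(a)$, where $\Phi$ is constant, and it equals $\Phi$ for $\|x-a\|\ge r$. Splitting a segment at the sphere shows that it is $1$-Lipschitz on $X$. It equals $-8a'-K'a'$ on $\mathbb B_{r/2}(a)$. We have therefore constructed a state, and (b) holds.

In (d), $\Psi$ equals $-8a'-K'a'$ on the boundary of $\mathbb B_{r'}(a')$. It differs from this constant by at most $r'$ inside the ball. By (15), on that ball,
$$\|c+Bx+8x+\Psi(x)\|\ge\frac{\tau N}4-(N+10)r'\ge N\left(\frac\tau4-\frac{11r'}\varepsilon\right)>0.\qquad\blacksquare$$

We use Lemma 4 against a given scheme as follows. Start from a state $(K_0,0,0,0,1)$. Given state $n$, run the scheme on the corresponding problem until it has chosen $c_{n+1}$ and $B_{n+1}$. Let $Z$ contain all evaluation points and approximations produced so far. Obtain state $n+1$ from Lemma 4, with $c=c_{n+1}$, $B=B_{n+1}$ and $\delta=2^{-n-1}/100$. The choice of $K_{n+1}$ will be specified in each application.

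By (c), later states preserve all values of $g$ already supplied. By (a), (b) and (d), the solution set of the $n$th subproblem is the same for state $n$ and for all later states. Hence the earlier decisions of the scheme do not change. All later solutions lie in $\mathbb B_{r_{n+1}}(a_{n+1})$, and (a) gives
$$\|\hat x_n-x\|\ge(\varepsilon/1500)^{n+1}\qquad\text{for all }x\in\mathbb B_{r_{n+1}}(a_{n+1}).\tag{16}$$

PROOF OF THEOREM 2. For a test problem, $Q^{-1}$ is single-valued and $1/6$-Lipschitz on $X$, and $\omega\le1/100$. Under (i), Theorem 1 applies with $x_0=0$ and $\rho=1$. It gives both (ii) and (iii).

Suppose now that (i) fails. Then $X$ is infinite-dimensional. Write $\mathcal K=\pi(P)$ as in Definition 2. For some $\varepsilon\in(0,1]$ there is an uncountable set $S\subset P$ such that
$$\|\pi(t)-\pi(t')\|>2\varepsilon\qquad\text{for all distinct }t,t'\in S.\tag{17}$$
Since $P$ is separable, only countably many points of $S$ are not condensation points of $S$. After removing them, we may assume that $S$ has no isolated points.

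*Failure of (iii).* Run the construction above with $K_n=\pi(t_n)$ and $t_n\in S$. At stage $n$, choose $t'\in S\setminus\{t_n\}$ within distance $2^{-n}$ of $t_n$ and with $\pi(t')\in W$. By (17), one of $\pi(t_n)$ and $\pi(t')$ is at distance at least $\varepsilon$ from $B_{n+1}$. Take it as $K_{n+1}$.

The sequence $(t_n)$ converges, so $K_n$ converges strongly to some $K\in\mathcal K$. Also $\Phi_n\to\Phi$ uniformly and $|h_n-h|_2\to0$, where $\Phi$ is $1$-Lipschitz and $|h|_2\le1/100$. The nested balls have a single common point $x^*$. It solves the limit problem, because the defining maps are uniformly Lipschitz and converge pointwise. Since $\nabla h_n(x^*)=0$ for every $n$, the limit is a test problem.

The limit preserves the supplied values of $g$. By (d), it also preserves the answers to all subproblems. Thus (16) gives the asserted bound with $\theta=\varepsilon/1500$.

*Failure of (ii).* Suppose that a one-value method is q-superlinear on all test problems with $\Phi=0$. We construct a sequence of such problems. At each stage we have:

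* a map $g=K+h$, with $K=\pi(t)$ and $t\in S$;
* a closed ball $\mathbb B$, centered at the solution $a$, on which $h$ is constant;
* an index $l$ such that the iterates $x_0,\dots,x_l$ lie outside $\mathbb B$.

Initially, take $l=0$ and a constant $h$ such that $a\ne x_0$ and $\|a\|<1$. Take for $\mathbb B$ a small ball contained in $\mathbb B_1(0)$.

Consider one stage, and write $e_j=\|x_j-a\|$. For every $\eta>0$ there are $k>l$ and $\tau>0$ such that
$$e_j>0\ \ (j<k),\qquad e_k\le\tau,\qquad\tau\Big(1+\sum_{j<k}e_j^{-1}\Big)\le\eta.\tag{18}$$
Indeed, if some error vanishes, take the first such index $k$ and a small $\tau$. Otherwise, the numbers $v_k=e_k\sum_{j<k}e_j^{-1}$ satisfy $v_{k+1}=(e_{k+1}/e_k)(v_k+1)$. They tend to zero, and we take $\tau=e_k$ with $k$ large.

For small $\eta$ we have $\mathbb B_{3\tau}(a)\subset\mathbb B$ and $e_j\ge6\tau$ for $j<k$. By (5) and (18), the function $\beta=\prod_{j<k}\beta_{a,x_j}$ equals $1$ on $\mathbb B_{3\tau}(a)$, vanishes at $x_0,\dots,x_{k-1}$, and satisfies $\|\nabla\beta\|\le C\eta/\tau$ with an absolute constant $C$.

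Let $K'=\pi(t')$, where $t'\in S\setminus\{t\}$. Lemma 2 gives a map $\tilde h$ that vanishes on $\mathbb B_{3\tau}(a)$ and satisfies
$$\tilde h(x_j)=(K-K')(x_j-x_k)\qquad(j<k).$$
Choose $t'$ within distance $\eta$ of $t$, and so close to $t$ that $|\tilde h|_1+\|(K'-K)x_k\|\le\eta$. By (17), there is a unit vector $u$ with $\|(K'-K)u\|\ge2\varepsilon$. Define
$$a'=x_k+\tau u,\qquad a''=x_k+\tau(8I+K')^{-1}(8I+K)u,$$
$$g'=g+\beta\,(8I+K)(a-a'),\qquad g''=g'+(K'-K)(\,\cdot-x_k)+\tilde h.$$
On $\mathbb B_{3\tau}(a)$, whose interior contains $a'$ and $a''$, we have
$$8x+g'(x)=(8I+K)(x-a'),\qquad8x+g''(x)=(8I+K')(x-a'').$$
The remainders $g'-K$ and $g''-K'$ are constant on that ball. In the norm $|\cdot|_1$, they differ from $h$ by at most an absolute constant times $\eta$.

Both $g'$ and $g''$ agree with $g$ at $x_0,\dots,x_{k-1}$, and they agree with each other at $x_k$. The method therefore produces the same $x_{k+1}$ for both problems. On the other hand,
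$$\|a'-a''\|=\tau\|(8I+K')^{-1}(K'-K)u\|\ge2\varepsilon\tau/9,$$
while both solutions are at a positive distance of at most $9\tau/7$ from $x_k$.

Keep a problem whose solution is at distance at least $\varepsilon\tau/9$ from $x_{k+1}$. Around this solution choose a new ball, contained in $\mathbb B_{3\tau}(a)$ and missing $x_0,\dots,x_{k+1}$, on which
$$\|x_{k+1}-x\|>\frac\varepsilon{12}\|x_k-x\|.\tag{19}$$
The next stage starts with $l=k+1$.

Choose the successive values of $\eta$ summable, and so small that the changes of $h$ total at most $1/100$ in $|\cdot|_1$. As in the preceding part, the problems converge to a test problem whose solution lies in all the balls. Each stage preserves the values of $g$ fixed at earlier stages. Hence (19) holds at the limit solution for infinitely many $k$. This contradicts q-superlinear convergence. ∎

**Corollary 1.** *Let $X\ne\{0\}$ be separable, and let $\mathcal K$ be the set of compact operators on $X$ of norm at most one. Then each of (ii) and (iii) holds if and only if $X$ is an Asplund space. In that case, for every separable $Y$, Theorem 1 applies to the set of all compact operators from $X$ to $Y$.*

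PROOF. Suppose that $X^*$ and $Y$ are separable. Let $\Omega$ be the unit ball of $Y^*$ with its weak\* topology, a compact metrizable space. The map $K\mapsto K^*|_\Omega$ embeds the compact operators isometrically in the separable space $C(\Omega,X^*)$. Hence Theorem 1 applies, and it gives (ii) and (iii) as above.

If $X^*$ is not separable, fix a unit vector $y_0$. The set $\{\ell\otimes y_0:\|\ell\|\le1\}$ is not norm separable. It is analytic, being a strongly continuous image of the weak\* compact metrizable dual ball. By Theorem 2, (ii) and (iii) already fail for this subset. ∎

Thus both properties hold for compact derivatives on $c_0$ and on $L^r(0,1)$ with $1<r<\infty$. They fail on $C[0,1]$ and $L^1(0,1)$, even for derivatives of rank one.

### 3.3 The optimal rate

Let $X$ be infinite-dimensional, not necessarily separable. Fix a unit vector $y_0\in X$ and $p\in(0,1]$. Let $\mathcal R$ be the class of inclusions $0\in\gamma(x)y_0+F(x)$ such that:

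* $F^{-1}:X\to X$ is single-valued and $1/7$-Lipschitz;
* $\gamma:X\to\mathbb R$ is $C^1$, with $\|\nabla\gamma(x)\|\le1$ and $\|\nabla\gamma(x)-\nabla\gamma(x')\|\le\|x-x'\|^p$;
* the unique solution satisfies $\|x^*\|\le1$.

Let $E_k$ be the infimum, over all linearization schemes, of $\sup_{\mathcal R}\|\hat x_k-x^*\|$.

**Theorem 3.** *With the convention $1/\infty=0$,*
$$\lim_{k\to\infty}\frac{\log(1/E_k)}{k\log k}=\frac1{\sigma_X}.$$
*Moreover, $E_k^{1/k}\to0$ if and only if $\sigma_X<\infty$.*

PROOF. Fix $0<\varepsilon<1$, and write $C^j=C_\varepsilon^j$.

*Lower bound.* Suppose that $C^{k+1}\ne\emptyset$. Run the construction following Lemma 4 for $k+1$ stages, with $\varepsilon/4$ in place of $\varepsilon$ and with
$$K_n=\tfrac12\,\ell_n\otimes y_0,\qquad\ell_n\in C^{k+1-n}.$$
To see that this is possible, let $n\le k$. Every weak\* neighborhood of $\ell_n$ contains two elements of $C^{k-n}$ at distance greater than $\varepsilon$. One of the two corresponding operators is at distance at least $\varepsilon/4$ from $B_{n+1}$.

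By Lemma 4(c), the final remainder $h$ takes its values in $\mathbb Ry_0$ and satisfies $|h|_2\le1/100$. The inverse of $8I+\Phi$ is $1/7$-Lipschitz. So the final problem belongs to $\mathcal R$, and (16) gives
$$E_k\ge(\varepsilon/6000)^{k+1}\qquad\text{whenever }\operatorname{Sz}(X,\varepsilon)>k+1.\tag{20}$$

*Upper bound.* Suppose that $\operatorname{Sz}(X,\varepsilon)<\infty$. We use (3) with $x_0=0$ and $B_n=b_n\otimes y_0$, where $\|b_n\|\le1$. Each subproblem has a unique solution by the contraction principle. Write $e_n=\|x_n-x^*\|$ and $s_n=x_{n+1}-x_n$. The Lipschitz property of $F^{-1}$ gives
$$7e_{n+1}\le|\gamma(x_n)+b_n(s_n)-\gamma(x^*)|\le2e_n+e_{n+1}.\tag{21}$$
Hence $e_{n+1}\le e_n/3$ for every choice of $b_n$.

First take $n_0$ steps with $b_n=0$, where $n_0=O(1+\log(1/\varepsilon))$ is the least integer with $(2\cdot3^{-n_0})^p\le\varepsilon$. Put $\ell=\nabla\gamma(x_{n_0})$. Then $\|\nabla\gamma-\ell\|\le\varepsilon$ on every segment joining two later iterates.

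For any $u\in X$, a difference quotient at $x_{n_0}$ with increment $tu$ approximates $\ell(u)$ to within $t^p\|u\|^{1+p}$. We can therefore *measure* $\ell(u)$, that is, enclose it in a closed interval of any prescribed positive length. Let $V$ be the set of elements of $C^0$ that are consistent with all measurements made so far. It is weak\* compact and contains $\ell$. Its *rank* is the largest $j$ with $V\cap C^j\ne\emptyset$.

We claim that finitely many measurements suffice to arrange that
$$\operatorname{diam}(V\cap C^j)\le\varepsilon,\qquad\text{where }j\text{ is the rank of }V.\tag{22}$$
The compact set $V\cap C^j$ misses $C^{j+1}$, so it is covered by relatively weak\* open sets of diameter at most $\varepsilon$. By compactness, there are vectors $u_1,\dots,u_N$ and $\eta>0$ such that any two of its elements whose values on the $u_i$ differ by at most $\eta$ lie in a common member of the cover. Measure each $\ell(u_i)$ with an interval of length $\eta$. Then either (22) holds or the rank has dropped. Repeating this proves the claim.

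Before each step $n\ge n_0$, arrange (22) and choose $b_n\in V\cap C^j$. If $s_n=0$, then $x_n=x^*$. Otherwise, measure $\ell(s_n)$ with an interval of length $\varepsilon\|s_n\|$. Call the step *bad* if
$$|(\ell-b_n)(s_n)|>2\varepsilon\|s_n\|.$$
After a bad step, every element of the new set $V$ is at distance greater than $\varepsilon$ from $b_n$. By (22), the rank has dropped. Hence there are fewer than $\operatorname{Sz}(X,\varepsilon)$ bad steps.

At any other step, $|\gamma(x_n)+b_n(s_n)-\gamma(x_{n+1})|\le3\varepsilon\|s_n\|\le4\varepsilon e_n$. The first inequality in (21) then gives $7e_{n+1}\le4\varepsilon e_n+e_{n+1}$, so $e_{n+1}\le\varepsilon e_n$. Therefore
$$E_k\le\varepsilon^{\,k-n_0-\operatorname{Sz}(X,\varepsilon)}.\tag{23}$$

*Conclusion.* If $\sigma_X=\infty$, then (20) holds for all $k$ with one fixed $\varepsilon$. Since also $E_k\le1$, both assertions follow in this case.

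If $\sigma_X<\infty$, take $\varepsilon=k^{-1/\sigma}$. For $\sigma>\sigma_X$ we have $n_0+\operatorname{Sz}(X,\varepsilon)=o(k)$, and (23) gives
$$\liminf_{k\to\infty}\frac{\log(1/E_k)}{k\log k}\ge\frac1\sigma.$$
For $0<\sigma<\sigma_X$ we have $\operatorname{Sz}(X,\varepsilon)>k+1$ for large $k$, and (20) gives
$$\limsup_{k\to\infty}\frac{\log(1/E_k)}{k\log k}\le\frac1\sigma.$$
Letting $\sigma\to\sigma_X$ proves the formula, which implies $E_k^{1/k}\to0$. ∎

### Concluding remarks

* Compactness is not the dividing line, even in Hilbert space. On $L^2(0,1)$, Theorem 1 covers all sums of a compact operator and a multiplication by a continuous function. In contrast, the multiplications by $\mathbf 1_{[0,t]}$, $0\le t\le1$, form an analytic set that is not norm separable. A single jump at an unknown location therefore makes (ii) and (iii) fail.
* Since $\sigma_X\ge1$, no linearization scheme has worst-case order greater than one on $\mathcal R$, in any infinite-dimensional space. This does not conflict with the order $1+p$ of (2), whose subproblems contain $g$ itself.
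* The method of Theorem 1 establishes what is attainable. It may test very many operators, and we make no claim about its practical efficiency.
* The lower bounds concern deterministic methods. Those for linearization schemes also use the restriction that $F$ is accessible only through (14). We have not treated randomized methods, or the optimal rate when $F$ is completely known and only values of $g$ are counted.
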